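\documentclass[a4paper,oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\geq\geqslant
\renewcommand\leq\leqslant
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmq}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{HWI inequalities for Markov chains from couplings, curvature and Harnack bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove HWI inequalities with ordinary Wasserstein distances for three classes of reversible Markov chains, without assuming that the Fisher information decays. The first consists of finite chains with a Markov coupling that satisfies a drift bound and two variance bounds. It contains all finite chains with Ollivier curvature bounded below, for which we find the optimal dependence on the jump rates, and it yields dimension-free inequalities for Ising models up to and including the Dobrushin threshold. The second consists of finite chains with Bakry--\'Emery curvature bounded below, for which the inequality holds in the intrinsic distance with a necessary logarithmic factor. The third consists of chains satisfying a Harnack inequality, which confirms a suggestion of Courtade and Fathi.
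\end{abstract}

\section{Introduction}

The HWI inequality of Otto and Villani \cite{OV} controls a difference of entropies by a transport distance and a Fisher information. If $\mu$ is the reference measure of a weighted manifold with Ricci curvature at least $-K$, it reads
\begin{equation}\label{ov}
H(\nu|\mu)-H(\nu'|\mu)\leq W_2(\nu,\nu')\sqrt{I(\nu|\mu)}+\frac K2W_2(\nu,\nu')^2
\end{equation}
for all probability measures $\nu,\nu'$. It is most often used with $\nu'=\mu$, to turn information about transport or concentration into information about entropy.

For Markov chains, inequalities of this type have mostly been derived from convexity of the entropy along suitable interpolations \cite{EM,GRST}. Such convexity is hard to verify. The curvature conditions of Ollivier \cite{Ol} and of Bakry and \'Emery are much easier to check, but to our knowledge neither was known to imply an HWI inequality. For the second one, this gap is pointed out in \cite{EF}.

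Courtade and Fathi \cite{CF}, adapting an argument of Y.~Wu, proved HWI inequalities with ordinary transport distances on the hypercube and on the discrete torus. Their scheme needs the Fisher information to decay along the flow. It also needs a bound on the relative entropy of two transition probabilities, which they obtain from exact formulas. They suggest that Harnack inequalities might be used where no explicit coupling is available.

We show that these two examples are instances of a general fact. Consider a reversible chain whose nonzero jump rates are at least $q_*$ and whose total jump rates are at most $\Delta$. Let $J\leq I$ be the Fisher information built from the square root of the density, as defined in Section~2. We prove inequalities of the form
\begin{equation}\label{hwi}
H(\nu|\mu)-H(\nu'|\mu)\leq A\,W_2(\nu,\nu')\sqrt{J(\nu|\mu)}+B\,W_2(\nu,\nu')^2\qquad\text{for all }\nu,\nu'
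\end{equation}
in the following situations. Throughout, $K\geq0$, and $C$ denotes a universal constant.
\begin{enumerate}
\item The state space is finite, and there is a Markov coupling satisfying a drift bound and two variance bounds for some distance (Theorem~\ref{thm:coupling}). In particular, Ollivier curvature at least $-K$ gives \eqref{hwi} for the graph distance, with
\[
A=C\sqrt\Delta/q_*,\qquad B=CK/q_*.
\]
This value of $A$ is optimal up to $C$. With another distance, the same theorem gives $H\leq C\sqrt{W_1I}$ for the heat-bath dynamics of zero-field Ising models with $\max_i\sum_j|\beta_{ij}|\leq1$.
\item The state space is finite, and the Bakry--\'Emery curvature is at least $-K$ (Theorem~\ref{thm:be}). Then \eqref{hwi} holds for the intrinsic distance, with $A=C\log(1+\Delta/q_*)$ and $B=KA$. This value of $A$ is also optimal up to $C$.
\item The state space is finite or countable, and the semigroup satisfies a Harnack inequality, possibly with a power, a multiplicative constant and a time delay (Theorem~\ref{thm:harnack}). Then \eqref{hwi} holds with $B=0$. This covers graphs with $q_*>0$ that satisfy volume doubling and the scale-invariant Poincar\'e inequality.
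\end{enumerate}
We also show that on finite spaces, \eqref{hwi} with $B=0$ is stable under bounded perturbations (Theorem~\ref{thm:hs}). We do not try to optimize numerical constants, so the inequalities of \cite{CF} are recovered only up to a constant, and without the negative term that appears there for the hypercube.

The first result requires a new scheme, because under nonnegative Ollivier curvature the Fisher information can grow along the flow by an arbitrarily large factor (Proposition~\ref{prop:sharp}). Instead of letting $\nu$ relax, we confine one copy of the chain to a level set of the density, and steer a second copy towards it. Confinement is paid for by $J$, and steering by $W_2^2$. This leaves an additive constant, which we remove by regularizing the density at a single scale.

\begin{rmq}
Two recent works prove discrete log-Harnack inequalities and apply them to volume growth: Zhou \cite{Zh} under nonnegative Ollivier curvature, and Ding, Liu and Zhou \cite{DLZ} under the Bakry--\'Emery condition. These correspond to the second input of the scheme of \cite{CF}. Like \cite{Zh}, our steering argument is a form of the coupling by change of measure of \cite{ATW}. Under nonnegative Ollivier curvature, M\"unch \cite{Mu} has obtained by other means some classical consequences of \eqref{ov}, such as a logarithmic Sobolev inequality in terms of the diameter.
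\end{rmq}

\section{A scheme without Fisher information decay}

\subsection{Setting}

Let $\X$ be a finite or countable set with at least two points. We consider an irreducible chain with generator
\[
Lh(x)=\sum_{y\neq x}q(x,y)(h(y)-h(x))
\]
and semigroup $P_t=e^{tL}$. It is reversible with respect to a positive measure $\mu$, which we normalize to be a probability measure when $\X$ is finite. We assume that $\Delta=\sup_x\sum_{y\neq x} q(x,y)$ is finite. We write $q_*$ for the infimum of the nonzero rates and $d_G$ for the graph distance. The Dirichlet form is $\cE(g,h)=-\int gLh\,d\mu$, and $\cE(g)=\cE(g,g)$.

For a probability measure $\nu=f\mu$, set
\[
H(\nu|\mu)=\int f\log f\,d\mu,\qquad I(\nu|\mu)=\cE(f,\log f),\qquad J(\nu|\mu)=4\cE(\sqrt f).
\]
The entropy production $I$ is the Fisher information used in \cite{CF}. Since $4(\sqrt a-\sqrt b)^2\leq(a-b)\log(a/b)$, we have $J\leq I$, so \eqref{hwi} implies the same inequality with $I$. Given a distance $d$ on $\X$, we let $W_2(\nu,\nu')^2$ be the infimum of $\int d^2\,d\pi$ over couplings $\pi$ of $\nu$ and $\nu'$. The notation $W_1$ always refers to $d_G$. When $\X$ is infinite, we only consider measures whose entropies converge absolutely and whose distance is finite.

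To obtain \eqref{hwi}, we shall prove bounds with a free time parameter and then use
\begin{equation}\label{opt}
\inf_{0<t\leq1/K}\Big(\frac at+bt\Big)\leq2\sqrt{ab}+Ka\qquad(a,b\geq0).
\end{equation}
We also need the standard entropy inequality: for probability measures $m,m'$ and a set $U$,
\begin{equation}\label{entineq}
m(U)\log\frac1{m'(U)}\leq H(m|m')+\log2.
\end{equation}

\begin{rmq}
On a finite space, \eqref{hwi} cannot hold with $B<0$. Indeed, for $\nu=(1+\varepsilon g)\mu$ with $g\neq0$ centered, and $\nu'=\mu$, the quantity $W_2^2$ has order $\varepsilon$ while $J$ has order $\varepsilon^2$. This is why we only consider $K\geq0$.
\end{rmq}

\subsection{Two conditions on the transition probabilities}

The scheme rests on two conditions. The first says that chains started at nearby points overlap. The second says that a set of small capacity can be reached from any point at a Gaussian price, up to an error controlled on average by the capacity.

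\begin{prop}\label{prop:scheme}
Let $d$ be a distance on $\X$, and let $t,r>0$, $p\geq1$ and $a\geq0$. Assume the following.
\begin{itemize}
\item[(O)] If $d(x,y)\leq r$, then $\sum_z\min(P_t(x,z),P_t(y,z))\geq1/p$.
\item[(R)] For each $g:\X\to[0,1]$ with $\mu(g>0)<\infty$, there is $k:\{g=1\}\to[0,\infty)$ such that $\int_{\{g=1\}}k\,d\mu\leq p\,t\,\cE(g)$ and
\[
P_t(y,\{g>0\})\geq\exp\Big(-a-k(x)-\frac{d(x,y)^2}{r^2}\Big)\qquad\text{for all }x\in\{g=1\},\ y\in\X.
\]
\end{itemize}
Then for all $\nu,\nu'$,
\[
H(\nu|\mu)-H(\nu'|\mu)\leq(a+7)\Big(\frac{4W_2(\nu,\nu')^2}{r^2}+20\,p\,t\,J(\nu|\mu)\Big).
\]
\end{prop}

The constant $a$, which is additive in the hypothesis, is multiplicative in the conclusion.

\begin{proof}
Write $\nu=f\mu$, $u=\sqrt f$ and $\delta=t\cE(u)$. Define $G\geq0$ by
\[
G(x)^2=p\sum_zP_t(x,z)(u(z)-u(x))^2.
\]
By the spectral theorem,
\begin{equation}\label{G}
\int G^2d\mu=2p\int u(u-P_tu)\,d\mu\leq2p\delta.
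\end{equation}
We shall construct a function $T$, of mass not much larger than $1$, such that $T(y)$ is bounded below in terms of $f(x)$ and $d(x,y)$.

\emph{Step 1: nearby points.} Let $d(x,y)\leq r$. Apply Minkowski's inequality to $(u(x)-u(\cdot))+(u(\cdot)-u(y))$ in $L^2$ of the measure $\min(P_t(x,\cdot),P_t(y,\cdot))$. By (O), this gives $|u(x)-u(y)|\leq G(x)+G(y)$. Hence, for $0\leq s\leq r$, the function
\[
m_s(y)=\sup\{(u-G)_+(x):d(x,y)\leq s\}
\]
satisfies $(u-G)_+\leq m_s\leq u+G$. Its average $\bar u=\frac2r\int_{r/2}^rm_s\,ds$ therefore satisfies $|\bar u-u|\leq G$.

If $\varepsilon=d(x,y)\leq r/2$, then $m_s(y)\geq m_{s-\varepsilon}(x)$ for $r/2\leq s\leq r$, and so
\begin{equation}\label{near}
\bar u(x)-\bar u(y)\leq\frac2r\Big(\int_{r-\varepsilon}^rm_s(x)\,ds-\int_{r/2-\varepsilon}^{r/2}m_s(x)\,ds\Big)\leq4G(x)\frac{d(x,y)}r.
\end{equation}
We set $T=\bar u^2+G^2$. Then $f\leq2T$, and $P_tf\leq2f+2G^2\leq6T$.

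\emph{Step 2: arbitrary points.} We use the dyadic truncations familiar from the theory of Sobolev inequalities \cite{BCLS}. For $j\in\Z$, let $g_j=\min(1,(2^{1-j}u-1)_+)$. Along any edge, the increments of the functions $2^{j-1}g_j$ have the same sign and add up to the increment of $u$. Therefore $\sum_j4^{j-1}\cE(g_j)\leq\cE(u)$.

Let $k_j$ be the function given by (R) for $g_j$, and set $k=k_j$ on $\{2^j\leq u<2^{j+1}\}$. Then
\begin{equation}\label{k}
\int k\,d\nu\leq\sum_j4^{j+1}p\,t\,\cE(g_j)\leq16p\delta.
\end{equation}
If $2^j\leq u(x)<2^{j+1}$, then $f\geq f(x)/16$ on $\{g_j>0\}$. Thus, whenever $f(x)>0$, we have for all $y$
\begin{equation}\label{far}
6T(y)\geq P_tf(y)\geq\frac{f(x)}{16}\exp\Big(-a-k(x)-\frac{d(x,y)^2}{r^2}\Big).
\end{equation}

\emph{Step 3: a pointwise bound with no additive constant.} For $f(x)>0$, put
\[
\xi=\frac{G(x)}{u(x)},\qquad\zeta=\frac{\bar u(x)-u(x)}{u(x)},\qquad\eta=\frac{d(x,y)}r,
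\]
so that $|\zeta|\leq\xi$. We claim that
\begin{equation}\label{pointwise}
\log\frac{f(x)}{T(y)}+2\zeta\leq(a+7)(36\xi^2+4\eta^2)+k(x).
\end{equation}
Suppose first that $\xi\leq1/6$ and $\eta\leq1/2$. Then $z=\zeta-4\xi\eta$ satisfies $|z|\leq3\xi\leq1/2$, and \eqref{near} gives $T(y)\geq f(x)(1+z)^2$. Since $\log(1+z)\geq z-z^2$ for $z\geq-1/2$, the left side of \eqref{pointwise} is at most $8\xi\eta+18\xi^2\leq22\xi^2+4\eta^2$.

In the remaining case, $36\xi^2+4\eta^2\geq1$. By \eqref{far} and $\log96<5$, the left side is at most
\[
a+5+k(x)+\eta^2+2\xi\leq a+6+k(x)+\eta^2+\xi^2.
\]
This proves the claim.

\emph{Step 4: integration.} By \eqref{G},
\[
\int T\,d\mu-1=\int\big(2u(\bar u-u)+(\bar u-u)^2+G^2\big)d\mu\leq2\int\zeta\,d\nu+4p\delta.
\]
Let $\pi$ be a coupling of $\nu$ and $\nu'=f'\mu$. We use $\log(T/f')\leq T/f'-1$, and then \eqref{pointwise}, \eqref{G} and \eqref{k}, to get
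\begin{align*}
H(\nu|\mu)-H(\nu'|\mu)&\leq\int\log\frac{f(x)}{T(y)}\,d\pi+\int T\,d\mu-1\\
&\leq(a+7)\Big(72p\delta+\frac4{r^2}\int d^2\,d\pi\Big)+20p\delta.
\end{align*}
Since $\delta=tJ(\nu|\mu)/4$, minimizing over $\pi$ finishes the proof.
\end{proof}

In Sections 4 and 5 we shall use the following classical bound of Donsker and Varadhan \cite{DV}. It holds for every reversible chain.

\begin{lem}\label{lem:dv}
If $g\in L^2(\mu)$ is nonnegative, and $h$ is bounded with $\inf h>0$, then
\[
\int g^2\log\frac h{P_th}\,d\mu\leq t\,\cE(g).
\]
\end{lem}

\begin{proof}
Let $h_s=P_sh$. By reversibility and the arithmetic-geometric mean inequality,
\begin{align*}
\frac d{ds}\int g^2\log h_s\,d\mu&=\sum_{x\neq y}\mu(x)q(x,y)g(x)^2\Big(\frac{h_s(y)}{h_s(x)}-1\Big)\\
&\geq\sum_{x\neq y}\mu(x)q(x,y)\big(g(x)g(y)-g(x)^2\big)=-\cE(g).\qedhere
\end{align*}
\end{proof}

\section{Couplings}

In this section $\X$ is finite.

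\subsection{The HWI inequality from a coupling}

A Markov coupling assigns to each pair $x\neq y$ rates $c(x',y')=c_{xy}(x',y')\geq0$ such that
\[
\sum_{y'}c(x',y')=q(x,x')\quad(x'\neq x),\qquad\sum_{x'}c(x',y')=q(y,y')\quad(y'\neq y).
\]

\begin{thm}\label{thm:coupling}
Let $\X$ be finite and let $d$ be a distance on $\X$. Assume that there are a Markov coupling and constants $K,\Lambda\geq0$ and $\lambda>0$ such that, for all $x\neq y$,
\begin{align}
\sum_{x',y'}c(x',y')\big(d(x',y')-d(x,y)\big)&\leq Kd(x,y),\label{C1}\\
\sum_{x',y'}c(x',y')\big(d(x,y)-d(x',y')\big)_+^2&\leq\Lambda,\label{C2}\\
\sum_{z\neq y}q(y,z)\big(d(x,y)-d(x,z)\big)_+^2&\geq\lambda.\label{C3}
\end{align}
Then for all $\nu,\nu'$,
\[
H(\nu|\mu)-H(\nu'|\mu)\leq\frac C\lambda\Big(\sqrt{\lambda+\Lambda}\;W_2(\nu,\nu')\sqrt{J(\nu|\mu)}+KW_2(\nu,\nu')^2\Big).
\]
If no jump of the coupling increases $d$, then \eqref{C3} alone gives this inequality with $K=\Lambda=0$.
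\end{thm}

The hypotheses involve only single jumps. Condition \eqref{C1} is a curvature bound, and \eqref{C3} says that one copy of the chain has enough ways to move towards the other. The last assertion applies to the discrete torus, with the two walks making the same steps.

\begin{proof}
Fix $t>0$ with $Kt\leq1$. We check the hypotheses of Proposition~\ref{prop:scheme} with
\[
r^2=\lambda t/64,\qquad a=\log4,\qquad p=8(1+32\Lambda/\lambda).
\]
The theorem then follows from \eqref{opt}.

\emph{Step 1: confinement.} Let $g:\X\to[0,1]$ and $U=\{g>0\}$. For $x\in U$, put
\[
w(x,x')=\min\Big(1,\frac{g(x')^2}{g(x)^2}\Big),\qquad\chi(x)=\sum_{x'\neq x}q(x,x')(1-w(x,x'))^2.
\]
The Metropolis chain $(X_s)$ with rates $qw$ never leaves $U$, and it is reversible for $g^2\mu$. Since $g(x)(1-w(x,x'))\leq2(g(x)-g(x'))_+$, we have $\int_Ug^2\chi\,d\mu\leq4\cE(g)$. By stationarity, the function $S(x)=\E_x\int_0^t\chi(X_s)\,ds$ satisfies
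\begin{equation}\label{S}
\int_Ug^2S\,d\mu\leq4t\,\cE(g).
\end{equation}

\emph{Step 2: steering.} Fix $x_0\in U$ and $y_0\in\X$, and set
\[
v=\frac4t\Big(d(x_0,y_0)+\sqrt{\Lambda tS(x_0)}\Big).
\]
We define a chain $(X_s,Y_s)$ on $U\times\X$, started at $(x_0,y_0)$. From $(x,x)$, it jumps to $(x',x')$ at rate $q(x,x')w(x,x')$. From $(x,y)$ with $x\neq y$, it jumps to $(x',y')$ at rate $c(x',y')w(x,x')$. In addition, it jumps from there to $(x,z)$ at rate $q(y,z)\theta(z)$, where
\[
\theta(z)=\frac{v\,(d(x,y)-d(x,z))_+}{\sum_{z'\neq y}q(y,z')(d(x,y)-d(x,z'))_+^2}.
\]
The first coordinate is the Metropolis chain of Step 1.

Off the diagonal, the additional jumps give $d(X_s,Y_s)$ a drift of exactly $-v$. Write $d=d(x,y)$ and $d'=d(x',y')$, and note that $\sum c(1-w)^2=\chi(x)$. By \eqref{C1}, \eqref{C2} and the Cauchy--Schwarz inequality, the other jumps contribute
\begin{equation}\label{drift}
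\sum cw(d'-d)=\sum c(d'-d)+\sum c(1-w)(d-d')\leq Kd+\sqrt{\Lambda\chi(x)}.
\end{equation}
This is the only use of \eqref{C1} and \eqref{C2}. If the coupling never increases $d$, then \eqref{drift} holds with $K=\Lambda=0$.

The two coordinates stay together once they meet. Hence, for $s\leq t$,
\[
\frac d{ds}\E\,d(X_s,Y_s)\leq K\,\E\,d(X_s,Y_s)+\E\sqrt{\Lambda\chi(X_s)}-v\,\PP(X_t\neq Y_t).
\]
We multiply by $e^{-Ks}$ and integrate. Since $\int_0^te^{-Ks}ds\geq t/2$, we get
\[
0\leq d(x_0,y_0)+\sqrt{\Lambda tS(x_0)}-\frac{vt}2\,\PP(X_t\neq Y_t).
\]
By the choice of $v$, and trivially if $x_0=y_0$, it follows that
\begin{equation}\label{meet}
\PP(X_t=Y_t)\geq1/2.
\end{equation}

\emph{Step 3: the entropy cost.} In the state $(x,y)$, the second coordinate jumps to $z$ at rate $q(y,z)\rho(z)$, with $\rho=1-\beta+\theta\geq0$. Off the diagonal, $\beta$ is given by
\[
q(y,z)\beta(z)=\sum_{x'}c(x',z)(1-w(x,x')).
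\]
On the diagonal, $\beta(z)=1-w(x,z)$ and $\theta=0$. In both cases Jensen's inequality gives $\sum_zq(y,z)\beta(z)^2\leq\chi(x)$, and \eqref{C3} gives $\sum_zq(y,z)\theta(z)^2\leq v^2/\lambda$.

Let $h$ be a positive function and $h_s=P_{t-s}h$. For every $b>0$,
\[
\rho\log b-b+1\leq\rho\log\rho-\rho+1\leq(\rho-1)^2\leq\beta^2+\theta^2.
\]
Therefore
\begin{align*}
\frac d{ds}\E\log h_s(Y_s)&=\E\sum_{z\neq Y_s}q(Y_s,z)\Big(\rho(z)\log\frac{h_s(z)}{h_s(Y_s)}-\frac{h_s(z)}{h_s(Y_s)}+1\Big)\\
&\leq\E\chi(X_s)+\frac{v^2}\lambda.
\end{align*}
Let $m$ be the law of $Y_t$. We integrate in $s$ and take the supremum over $h$. The variational formula for relative entropy gives
\begin{equation}\label{cost}
H(m|P_t(y_0,\cdot))\leq S(x_0)+\frac{tv^2}\lambda\leq\Big(1+\frac{32\Lambda}\lambda\Big)S(x_0)+\frac{d(x_0,y_0)^2}{2r^2}.
\end{equation}

\emph{Step 4: the two conditions.} Since $X_t\in U$, \eqref{meet} gives $m(U)\geq1/2$. By \eqref{entineq} and \eqref{cost},
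\[
\log\frac1{P_t(y_0,U)}\leq\log4+\frac p4S(x_0)+\frac{d(x_0,y_0)^2}{r^2}.
\]
In view of \eqref{S}, this is (R) with $k=pS/4$.

For (O), take $g\equiv1$ and $d(x_0,y_0)\leq r$. Then $S=0$, and $X_t$ has law $P_t(x_0,\cdot)$. By \eqref{meet}, this law is within $1/2$ of $m$ in total variation. The first inequality in \eqref{cost} gives $H(m|P_t(y_0,\cdot))\leq1/4$. By Pinsker's inequality, $m$ is within $\sqrt{1/8}<3/8$ of $P_t(y_0,\cdot)$. The overlap in (O) is thus at least $1/8\geq1/p$.
\end{proof}

\subsection{Ollivier curvature}

We say that the chain has Ollivier curvature at least $-K$ if
\[
W_1(P_t(x,\cdot),P_t(y,\cdot))\leq e^{Kt}d_G(x,y)\qquad\text{for all }x,y\text{ and }t\geq0.
\]
See \cite{Ol,MW} for the equivalent condition on edges.

\begin{cor}\label{cor:ollivier}
If $\X$ is finite and the Ollivier curvature is at least $-K$, then, for the graph distance and all $\nu,\nu'$,
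\[
H(\nu|\mu)-H(\nu'|\mu)\leq\frac C{q_*}\Big(\sqrt\Delta\,W_2(\nu,\nu')\sqrt{J(\nu|\mu)}+KW_2(\nu,\nu')^2\Big).
\]
\end{cor}

\begin{proof}
Let $\pi_t$ be a $W_1$-optimal coupling of $P_t(x,\cdot)$ and $P_t(y,\cdot)$. Away from $(x,y)$, the measures $\pi_t/t$ are bounded. Any limit point as $t\to0$ defines coupling rates satisfying \eqref{C1}. For a jump of this coupling,
\[
(d_G(x,y)-d_G(x',y'))^2\leq2(\mathbf 1_{x'\neq x}+\mathbf 1_{y'\neq y}),
\]
so \eqref{C2} holds with $\Lambda=4\Delta$. Since $y$ has a neighbor closer to $x$, \eqref{C3} holds with $\lambda=q_*\leq\Delta$.
\end{proof}

The factor $\sqrt\Delta$ cannot be improved, even if we take $\nu'=\mu$ and replace $J$ by $I$. The same example shows that Fisher information decay fails in this class. Other values of $q_*$ are obtained by rescaling time.

\begin{prop}\label{prop:sharp}
There is $c_0>0$ such that, for every large $n$, some finite chain with nonnegative Ollivier curvature, $q_*=1$ and $\Delta=2n+1$ carries a probability measure $\nu$ with
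\[
H(\nu|\mu)\geq c_0\sqrt n\,W_2(\nu,\mu)\sqrt{I(\nu|\mu)}>0,\qquad\sup_{t\geq0}I(\nu P_t|\mu)\geq c_0\,n\,I(\nu|\mu).
\]
\end{prop}

\begin{proof}
On $\{0,\dots,2n\}$, let the rates up and down be $n+1$ and $n$ at sites $i\leq n$, and $2$ and $1$ at sites $i>n$. Jumps out of the interval are suppressed. The drift is $n+1$ at $0$, is $1$ in the interior, and is $-1$ at $2n$, so it is nonincreasing. If two copies run independently until they meet, their distance is therefore a supermartingale. Hence the curvature is nonnegative.

Let $\varepsilon=\mu(0)$. Detailed balance gives $\varepsilon\leq\mu(i)\leq e\varepsilon$ for $i\leq n$, and $\mu(n+j)=2^{j-1}(n+1)\mu(n)$ for $1\leq j\leq n$. It follows that
\[
\mu([0,n])\leq2^{1-n},\qquad\mu(2n)\geq1/2,\qquad\log(1/\varepsilon)\leq Cn.
\]
Let $\nu$ have density $f(i)=((n-i)_+^3+\varepsilon)/Z$. The normalizing constant satisfies $Z\geq\varepsilon n^4/4$. Thus $\nu([0,n])\geq1/2$, and \eqref{entineq} gives $H(\nu|\mu)\geq n/4$ for large $n$. Treating the edge $\{n-1,n\}$ separately, we find
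\[
I(\nu|\mu)\leq\frac{e\varepsilon(n+1)}Z\Big(\log(1+1/\varepsilon)+\sum_{j=2}^n9j^2\log\frac j{j-1}\Big)\leq\frac Cn.
\]
Since $W_2(\nu,\mu)\leq2n$, the first claim follows.

The drift is at least $1$ until the chain reaches $2n$, so the expected hitting time of $2n$ is at most $2n$. A chain started from $2n$ has relative entropy at most $\log2$ at all times, and every probability measure has relative entropy at most $\log(1/\varepsilon)$. By the strong Markov property and convexity,
\[
H(\nu P_t|\mu)\leq\log2+\frac{2n}t\log\frac1\varepsilon.
\]
The right side is at most $n/8$ for large $n$ and $t=C'n$, with $C'$ a large universal constant. So $\int_0^{C'n}I(\nu P_s|\mu)\,ds\geq n/8$, which proves the second claim.
\end{proof}

\subsection{Spin systems}

On the hypercube, the inequality of \cite{CF} involves $W_1$ in place of $W_2^2$. In Theorem~\ref{thm:coupling}, this corresponds to the distance $\sqrt{d_G}$, and no product structure is needed.

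\begin{cor}\label{cor:spin}
Consider a reversible chain on $\{0,1\}^N$ that jumps from $x$ to $x^i$, the configuration with coordinate $i$ flipped, at rate $q_i(x)\in[q_-,q_+]$, where $q_->0$. Assume that, for all $x$ and $j$,
\begin{equation}\label{dob}
\sum_{i\neq j}|q_i(x)-q_i(x^j)|\leq q_j(x)+q_j(x^j)+K.
\end{equation}
Then for all $\nu,\nu'$,
\[
H(\nu|\mu)-H(\nu'|\mu)\leq\frac C{q_-}\Big(\sqrt{q_+W_1(\nu,\nu')J(\nu|\mu)}+KW_1(\nu,\nu')\Big).
\]
\end{cor}

For example, take $\mu(x)\propto\exp(\sum_{i<j}\beta_{ij}x_ix_j)$ on $\{-1,1\}^N$, with $\beta$ symmetric and zero on the diagonal. The heat-bath rates are $q_i(x)=\frac12(1-x_i\tanh\sum_j\beta_{ij}x_j)$. They satisfy $q_j(x)+q_j(x^j)=1$, and $|q_i(x)-q_i(x^j)|\leq|\beta_{ij}|$ for $i\neq j$. If $\max_i\sum_j|\beta_{ij}|\leq1$, we can take $K=0$, $q_-=(1-\tanh1)/2$ and $q_+=1$, and we obtain
\[
H(\nu|\mu)\leq C\sqrt{W_1(\nu,\mu)I(\nu|\mu)}.
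\]
This includes the critical Curie--Weiss model $\beta_{ij}=1/N$. Its spectral gap tends to zero \cite{DLP}, so it satisfies no modified logarithmic Sobolev inequality uniformly in $N$.

\begin{proof}
Let $n=d_G(x,y)\geq1$. At a coordinate where $x$ and $y$ agree, flip both copies together at rate $\min(q_i(x),q_i(y))$. Perform all remaining flips separately. The drift of $d_G$ is then
\[
\sum_{i:\,x_i=y_i}|q_i(x)-q_i(y)|-\sum_{i:\,x_i\neq y_i}(q_i(x)+q_i(y)).
\]
Take a geodesic $x=z_0,\dots,z_n=y$ that flips coordinate $j_l$ at step $l$, and let $\delta_l(i)=|q_i(z_l)-q_i(z_{l-1})|$. Each term of the first sum is at most $\sum_l\delta_l(i)$. The term $i=j_l$ of the second sum is at least $q_i(z_{l-1})+q_i(z_l)-\sum_{l'\neq l}\delta_{l'}(i)$. Summing \eqref{dob} along the geodesic, we see that the drift is at most $Kn$.

By concavity of the square root, \eqref{C1} holds for $d=\sqrt{d_G}$. Since
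\[
\frac1{4n}\leq(\sqrt n-\sqrt{n-1})^2\leq\frac1n,
\]
conditions \eqref{C2} and \eqref{C3} hold with $\Lambda=2q_+$ and $\lambda=q_-/4$. For this distance, $W_2^2=W_1$.
\end{proof}

\section{Bakry--\'Emery curvature}

Let $\X$ be finite, and let $\Gamma(v)(x)=\frac12\sum_{y\neq x}q(x,y)(v(y)-v(x))^2$. The Bakry--\'Emery curvature is at least $-K$ if
\begin{equation}\label{be}
\Gamma(P_tv)\leq e^{2Kt}P_t\Gamma(v)\qquad\text{for all }v\text{ and }t\geq0.
\end{equation}
This is the semigroup form of the condition $\Gamma_2\geq-K\Gamma$. The intrinsic distance is $d_\Gamma(x,y)=\sup\{v(x)-v(y):\Gamma(v)\leq1\}$. It satisfies $\sqrt{2/\Delta}\,d_G\leq d_\Gamma\leq\sqrt{2/q_*}\,d_G$.

\begin{thm}\label{thm:be}
Assume that $\X$ is finite and that \eqref{be} holds. Let $\ell=1+\frac12\log(2\Delta/q_*)$. Then, for the distance $d_\Gamma$ and all $\nu,\nu'$,
\[
H(\nu|\mu)-H(\nu'|\mu)\leq\ell\Big(21\,W_2(\nu,\nu')\sqrt{J(\nu|\mu)}+48K\,W_2(\nu,\nu')^2\Big).
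\]
\end{thm}

\begin{rmq}
The logarithm is necessary. Take $\X=\{0,1\}$, $q(0,1)=\varepsilon\leq1$ and $q(1,0)=1$. Then $\Gamma(P_tv)=e^{-2(1+\varepsilon)t}\Gamma(v)\leq e^{-t}\Gamma(v)\leq P_t\Gamma(v)$, so $K=0$. For $\nu=\delta_1$ and $\nu'=\mu$, we have $H=\log(1+1/\varepsilon)$, $J=4$ and $W_2\leq\sqrt2$.
\end{rmq}

Here we can stay close to the semigroup arguments of \cite{BGL,CF}, provided that we first apply a resolvent. This bounds the ratios of the density across edges. The chain rule then holds up to the factor $\ell$, as in the work of Salez and Youssef \cite{SY}. The interpolation in Step 3 is the usual one for log-Harnack inequalities, and it is used on graphs in \cite{DLZ}.

\begin{proof}
By \eqref{opt}, it is enough to show that, for $t>0$ with $4Kt\leq1$,
\begin{equation}\label{begoal}
H(\nu|\mu)-H(\nu'|\mu)\leq\ell\Big(\frac{12W_2^2}t+9tJ\Big),
\end{equation}
where $W_2=W_2(\nu,\nu')$ and $J=J(\nu|\mu)$. Write $\nu=f\mu$, and set
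\[
\tau=\min(t,1/\Delta),\qquad R=(\mathrm{Id}-\tau L)^{-1}=\int_0^\infty e^{-s}P_{\tau s}\,ds,\qquad f_s=RP_sf.
\]
Each $f_s$ is a positive probability density, and $\tau Lf_s=f_s-P_sf\leq f_s$. Hence, for neighbors $x$ and $y$,
\begin{equation}\label{ratio}
\frac{f_s(y)}{f_s(x)}\leq\frac{\Delta+1/\tau}{q_*}\leq\frac2{q_*\tau}.
\end{equation}
We apply Lemma~\ref{lem:dv} with $g=\sqrt f$ and $h=f+\varepsilon$, and let $\varepsilon\to0$. With Jensen's inequality, this gives
\begin{equation}\label{first}
\int\log\frac f{f_0}\,d\nu\leq\int_0^\infty e^{-s}\int\log\frac f{P_{\tau s}f}\,d\nu\,ds\leq\frac{\tau J}4.
\end{equation}

\emph{Step 1: short times.} Suppose that $t\leq1/\Delta$, so that $\tau=t$. Since $\int\log f_0\,d\nu'\leq H(\nu'|\mu)$, the bounds \eqref{ratio} and \eqref{first} give
\[
H(\nu|\mu)-H(\nu'|\mu)\leq\frac{tJ}4+W_1(\nu,\nu')\log\frac2{q_*t}.
\]
We have $W_1\leq\Delta W_2^2/2$, because $d_G\leq d_G^2\leq\Delta d_\Gamma^2/2$. Moreover,
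\[
\log\frac2{q_*t}=\log\frac{2\Delta}{q_*}+\log\frac1{\Delta t}\leq\frac{2\ell}{\Delta t}.
\]
This proves \eqref{begoal} in this case. From now on, $\tau=1/\Delta\leq t$.

\emph{Step 2: the entropy drop.} Define
\[
\Psi(v)(x)=\sum_{y\neq x}q(x,y)\big(e^{v(y)-v(x)}-1-(v(y)-v(x))\big),
\]
so that $\Psi(\log h)=Lh/h-L\log h$. Since $e^z-1-z\geq z^2/(2+|z|)$ for all real $z$, \eqref{ratio} implies
\begin{equation}\label{chain}
\Gamma(\log f_s)\leq\ell\,\Psi(\log f_s)\qquad(s\geq0).
\end{equation}
At each point, $\sqrt\Gamma$ is a seminorm. So \eqref{be} and the Cauchy--Schwarz inequality give $\Gamma(Rv)\leq(1-2K\tau)^{-1}R\Gamma(v)$, and therefore
\begin{equation}\label{comm}
\Gamma(RP_sv)\leq4RP_s\Gamma(v)\qquad(0\leq s\leq t).
\end{equation}
With $u=\sqrt f$, reversibility and the Cauchy--Schwarz inequality also give, for every $v$,
\[
\cE(f,v)=\sum_{x\neq y}\mu(x)q(x,y)u(x)(u(y)-u(x))(v(y)-v(x))\leq\Big(J\int\Gamma(v)\,d\nu\Big)^{1/2}.
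\]
Let $I_s=\cE(f_s,\log f_s)=\int f_s\Psi(\log f_s)\,d\mu$. For $s\leq t$, the last three displays yield
\[
I_s=\cE(f,RP_s\log f_s)\leq\Big(4J\int f_s\Gamma(\log f_s)\,d\mu\Big)^{1/2}\leq(4\ell JI_s)^{1/2}.
\]
Thus $I_s\leq4\ell J$. Using $f-f_0=-\tau Lf_0$ and \eqref{first}, we conclude that
\begin{equation}\label{drop}
H(\nu|\mu)-H(f_t\mu|\mu)=\int\log\frac f{f_0}\,d\nu+\tau I_0+\int_0^tI_s\,ds\leq9\ell tJ.
\end{equation}

\emph{Step 3: the reverse transport inequality.} For $0\leq s\leq t$, let $F_s=RP_{t-s}\log f_{t+s}$. By \eqref{chain} and \eqref{comm},
\[
\partial_sF_s=RP_{t-s}\Psi(\log f_{t+s})\geq\frac1{4\ell}\Gamma(F_s).
\]
Lemma~\ref{lem:hj} below gives $F_0(x)-F_t(y)\leq12\ell\,d_\Gamma(x,y)^2/t$. On the one hand, $\int F_0\,d\nu=H(f_t\mu|\mu)$. On the other hand, $F_t\leq\log Rf_{2t}$, and $Rf_{2t}$ is a probability density, so $\int F_t\,d\nu'\leq H(\nu'|\mu)$. Integrating against an optimal coupling, we obtain
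\[
H(f_t\mu|\mu)-H(\nu'|\mu)\leq12\ell\,W_2^2/t.
\]
Together with \eqref{drop}, this proves \eqref{begoal}.
\end{proof}

It remains to prove the Hamilton--Jacobi estimate used in Step 3. A version for the graph distance is \cite[Lemma 3.1]{DLZ}.

\begin{lem}\label{lem:hj}
Let $(F_s)_{0\leq s\leq t}$ be continuously differentiable in $s$, with $\partial_sF_s\geq\kappa\Gamma(F_s)$ for some $\kappa>0$. Then $F_0(x)-F_t(y)\leq3d_\Gamma(x,y)^2/(\kappa t)$ for all $x,y$.
\end{lem}

\begin{proof}
We may assume that $M=F_0(x)-F_t(y)>0$. Let $\Phi$ be the projection of $\R$ onto the interval $D=[F_t(y),F_0(x)]$, and let $\omega(a)=M^2/(M+\mathrm{dist}(a,D))^2$. Then $\int_\R\omega=3M$, and
\[
(\Phi(b)-\Phi(a))^2\leq\omega(a)(b-a)^2\qquad(a,b\in\R).
\]
By convexity of $\Gamma$, the function $v=\frac1t\int_0^t\Phi(F_s)\,ds$ satisfies, at every point,
\[
\Gamma(v)\leq\frac1t\int_0^t\omega(F_s)\Gamma(F_s)\,ds\leq\frac1{\kappa t}\int_0^t\omega(F_s)\,\partial_sF_s\,ds\leq\frac{3M}{\kappa t}.
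\]
Since $F_s$ is nondecreasing in $s$, we have $v(x)=F_0(x)$ and $v(y)=F_t(y)$. The definition of $d_\Gamma$ now gives $M\leq\sqrt{3M/(\kappa t)}\,d_\Gamma(x,y)$.
\end{proof}

\section{Harnack inequalities}

We now allow $\X$ to be countable, and we make no curvature assumption.

\begin{thm}\label{thm:harnack}
Let $d$ be a distance on $\X$. Assume that there are $\alpha,\theta\geq1$, $a\geq0$ and $b>0$ such that
\begin{equation}\label{harnack}
P_t(x,U)^\alpha\leq\exp\Big(a+\frac{b\,d(x,y)^2}t\Big)P_{\theta t}(y,U)
\end{equation}
for all $t>0$, $x,y\in\X$ and $U\subset\X$. Then there is a constant $A_0$, depending only on $\alpha$, $\theta$ and $a$, such that for all $\nu,\nu'$,
\[
H(\nu|\mu)-H(\nu'|\mu)\leq A_0\sqrt b\;W_2(\nu,\nu')\sqrt{J(\nu|\mu)}.
\]
\end{thm}

The case $\theta=1$, $a=0$ of \eqref{harnack} is Wang's dimension-free Harnack inequality \cite{Wa}, restricted to indicator functions. The case $\alpha=1$, $\theta=2$ is a form of the parabolic Harnack inequality.

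\begin{proof}
We apply Proposition~\ref{prop:scheme} at time $\theta t$, with $r^2=t/b$ and $p=2^\alpha e^{a+1}\geq\alpha$. Let $d(x,y)\leq r$, and let $U=\{z:P_{\theta t}(x,z)\leq P_{\theta t}(y,z)\}$. The overlap in (O) equals
\[
P_{\theta t}(x,U)+P_{\theta t}(y,U^c)\geq e^{-a-1}\big(P_t(x,U)^\alpha+P_t(x,U^c)^\alpha\big)\geq1/p.
\]
For (R), let $U=\{g>0\}$ and $k(x)=-\alpha\log P_t(x,U)$. The required lower bound is exactly \eqref{harnack}. Lemma~\ref{lem:dv} with $h=\mathbf 1_U+\varepsilon$, followed by Fatou's lemma, gives $\int g^2k\,d\mu\leq\alpha t\cE(g)$. Optimizing over $t$ completes the proof.
\end{proof}

\begin{cor}\label{cor:phi}
Assume that $\Delta\leq1$ and $q_*>0$. Assume also that, for some $C_0\geq1$,
\begin{equation}\label{phi}
P_sh(x)\leq C_0P_{2s}h(y)
\end{equation}
whenever $h\geq0$ is bounded, $s\geq1$ and $d_G(x,y)\leq\sqrt s$. Then \eqref{hwi} holds for the graph distance, with $B=0$ and with $A$ depending only on $C_0$ and $q_*$.
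\end{cor}

Delmotte \cite{De} proved the parabolic Harnack inequality, of which \eqref{phi} is a special case, for the random walk on any weighted graph with $q_*>0$ that satisfies volume doubling and the scale-invariant Poincar\'e inequality on balls. The corollary thus applies to all Cayley graphs of polynomial growth. Such a graph can have nonnegative Ollivier curvature only if the group is virtually abelian \cite{BB}.

\begin{proof}
We check \eqref{harnack} with $\alpha=1$ and $\theta=2$. Let $n=d_G(x,y)$ and $h=\mathbf 1_U$.

If $t\geq\max(2,3n)$, set $N=\max(1,\lceil4n^2/t\rceil)$ and $s=t/N$. Then $N\leq1+4n^2/t\leq t$, so $s\geq1$, and $N\lfloor\sqrt s\rfloor\geq\sqrt{Nt}/2\geq n$. We can therefore choose points $x=x_0,\dots,x_N=y$ with $d_G(x_i,x_{i+1})\leq\sqrt s$. Applying \eqref{phi} to $P_{t+(i-1)s}h$ at $x_i$ and $x_{i+1}$, for $0\leq i<N$, we get $P_th(x)\leq C_0^{1+4n^2/t}P_{2t}h(y)$.

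Otherwise, $t\leq2+9n^2/t$. In this case we use $P_{2t}h(y)\geq P_t(y,x)P_th(x)$, together with
\[
P_t(y,x)\geq e^{-t}\frac{(q_*t)^n}{n!}\geq\exp\Big(-t-\frac{n^2}{q_*t}\Big).\qedhere
\]
\end{proof}

\section{Bounded perturbations}

Nonnegative curvature can be destroyed by a small change in the rates. The HWI inequality is more robust. It obeys a perturbation principle like those of Holley and Stroock \cite{HS} for logarithmic Sobolev inequalities, and of Gozlan, Roberto and Samson \cite{GRS} for Talagrand's inequality.

\begin{thm}\label{thm:hs}
Consider two reversible chains on the same finite metric space, with invariant probability measures $\mu,\tilde\mu$ and Dirichlet forms $\cE,\tilde\cE$. Assume that $\tilde\mu\leq M\mu$ and $\cE\leq M'\tilde\cE$. If the first chain satisfies \eqref{hwi} with constants $(A,0)$, then the second satisfies it with constants $(A\sqrt{MM'},0)$.
\end{thm}

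\begin{proof}
For $s>0$, $f\geq0$ and $\psi:\X\to\R$, set
\[
Q\psi(x)=\min_y\big(\psi(y)+d(x,y)^2/s\big),\qquad D_\psi=f\log f-fQ\psi-f+e^\psi.
\]
Since $Q\psi\leq\psi$, we have $D_\psi\geq0$ pointwise.

Suppose that $\nu=f\mu$ is a probability measure. By Kantorovich duality, $W_2(\nu,\nu')^2/s=\sup_\psi(\int Q\psi\,d\nu-\int\psi\,d\nu')$. The expression in the supremum is concave in $\psi$ and affine in $\nu'$, and $H(\cdot|\mu)$ is convex and continuous on a compact simplex. The minimax theorem therefore gives
\begin{align*}
\min_{\nu'}\Big(H(\nu'|\mu)+\frac{W_2(\nu,\nu')^2}s\Big)&=\sup_\psi\Big(\int Q\psi\,d\nu-\log\int e^\psi d\mu\Big)\\
&=H(\nu|\mu)-\inf_\psi\int D_\psi\,d\mu.
\end{align*}
The last equality follows by optimizing over constants added to $\psi$.

Now $AW_2\sqrt J=\inf_{s>0}(W_2^2/s+A^2sJ/4)$. Hence \eqref{hwi} with constants $(A,0)$ is equivalent to
\[
\inf_\psi\int D_\psi\,d\mu\leq A^2s\,\cE(\sqrt f)\qquad\text{for all }s>0\text{ and }f\geq0.
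\]
No normalization of $f$ is needed here, because both sides are homogeneous of degree one. The function $D_\psi$ is nonnegative and does not depend on the chain. So this inequality passes to $(\tilde\mu,\tilde\cE)$, with $A^2$ replaced by $A^2MM'$.
\end{proof}

\end{document}
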